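# THE ORDERS OF CONVERGENCE OF THE PENALTY METHOD FOR STRONGLY MONOTONE HÖLDER VARIATIONAL INEQUALITIES ON A BOX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalty equations $F(x_r)+r(x_r-\mathrm{Pr}_C(x_r))=0$ for a variational inequality on a box $C\subset\mathbb R^n$, $n\ge2$, with solution $\bar x$. The operator $F$ is continuous, strongly monotone and Hölder continuous with exponent $\beta\in(0,1)$ near $\bar x$, and $F(\bar x)\ne0$. The usual error estimate is $O(r^{-1/(2-\beta)})$. We ask which orders $a$, in the sense $\|x_r-\bar x\|=r^{-a+o(1)}$, actually occur. We prove that they fill exactly an interval $[a_{n-1}(\beta),1]$ whose left endpoint is given by an explicit algebraic condition. This endpoint exceeds $1/(2-\beta)$ in every dimension, by an amount of order $1/n$. For $\beta=1/2$ and $n=2,3,4$ it equals $0.75$, $0.7309\ldots$ and $0.7023\ldots$

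*Keywords:* box constrained variational inequality problem; penalty method; strongly monotone operator; Hölder continuity; order of convergence

*MSC 2010:* 47J20, 65K15, 47H05

## 1. Introduction

Penalty methods replace a box constrained variational inequality problem (BVIP) by nonlinear equations depending on a parameter $r$. Error estimates for power penalties were obtained by Wang and Yang [10] for linear complementarity problems, by Huang and Wang [4] for nonlinear ones, and by Wang and Yang [11] for bounded ones. For the projection penalty, Kebaili and Benterki [6] proved the estimate $O(r^{-1/2})$ when $F$ is continuous and strongly monotone and $0\in C$. If $F$ is also $\beta$-Hölder, the argument of these papers gives $O(r^{-1/(2-\beta)})$, a bound which we regard as known. None of these exponents involves the dimension.

The algorithm of [6] multiplies $r$ by a fixed factor $\theta$ at each step, so the slope of $\log\|x_r-\bar x\|$ against $\log r$ governs its number of iterations. It is natural to ask which slopes are possible. An upper bound does not answer this, and neither would an example attaining the bound along a sparse sequence of parameters. We have not found the question in the literature.

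We answer it for every $n\ge2$ and every $\beta\in(0,1)$. The exponent $1/(2-\beta)$ is never the order of convergence, and the least possible order depends on the dimension. More precisely, it is controlled by the number of vanishing components of $F(\bar x)$.

The situation resembles that of uniform exponents in Diophantine approximation. We borrow two ideas from the parametric geometry of numbers of Schmidt and Summerer [9] and Roy [8]. The first is to follow the axes of a family of norms on a logarithmic scale. The second is to look for self-similar extremal configurations, as in Marnat and Moshchevitin [7]. No result of that theory is used.

Section 2 analyzes the solutions of the penalized problem. Section 3 deduces the restriction on the order of the algorithm. Section 4 constructs examples realizing every remaining order, and Section 5 concludes.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. We write $A\lesssim B$ if $A\le cB$ with $c$ depending only on the fixed data, and $A\asymp B$ if $A\lesssim B\lesssim A$.

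### 1.1. The problem BVIP and its penalty formulation

Let $C=\prod_{i=1}^n[l_i,u_i]$ be a nonempty closed box, possibly unbounded. The problem BVIP is to find $\bar x\in C$ such that
$$\langle F(\bar x),x-\bar x\rangle\ge0\quad\forall x\in C.\tag{1.1}$$
For $r>0$, the penalized problem is
$$F(x_r)+rB(x_r)=0,\qquad B(x)=x-\mathrm{Pr}_C(x).\tag{1.2}$$

**Definition 1.1.** The method has *order* $a$ on a given problem if $-\log\|x_r-\bar x\|/\log r\to a$ as $r\to\infty$.

### 1.2. The critical exponents

Fix $\beta\in(0,1)$. For $a\in(\frac12,1)$ put
$$\mu=\frac{1-a}{2a-1},\qquad f(\xi)=\frac{\beta+(1-a)\xi}{a(1-\xi)}.$$

**Definition 1.2.** For $d\ge1$, let $a_d=a_d(\beta)$ be the least $a\in(\frac12,1)$ for which there is a $\xi$ with
$$\mu\beta\le\xi\le1-\beta,\qquad f(\xi)\le\Big(\frac{\xi}{\mu\beta}\Big)^{d-1}.\tag{1.3}$$
We also put $a_0=1$.

The interval in (1.3) is nonempty exactly when $a\ge1/(2-\beta)$. The function $f$ is increasing, and $f(\mu\beta)\le1$ exactly when $a\ge(1+\beta)/2$. Hence, for $d\ge1$, the least value exists and
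$$\frac1{2-\beta}<a_d\le a_1=\frac{1+\beta}2.\tag{1.4}$$
Moreover, if $a<(1+\beta)/2$, then (1.3) forces $\xi>\mu\beta$ and $d\ge2$.

## 2. Theoretical aspect of the penalized problem

We make the following assumptions.

(A1) $F\colon\mathbb R^n\to\mathbb R^n$ is continuous, and $\langle F(x)-F(x'),x-x'\rangle\ge\alpha\|x-x'\|^2$ for all $x,x'$, where $\alpha>0$.

(A2) $\|F(x)-F(x')\|\le H\|x-x'\|^\beta$ on a ball centered at $\bar x$.

(A3) $F(\bar x)\ne0$.

Under (A1), problems (1.1) and (1.2) have unique solutions [3, Theorem 2.3.3]. If (A3) fails, then $x_r=\bar x$ for all $r$. We denote by
$$d=\#\{i;\ F_i(\bar x)=0\}\le n-1$$
the number of vanishing components of $F(\bar x)$.

### 2.1. Estimates along the penalty path

Put $x_\infty=\bar x$. For $0<r\le\infty$ define
$$\lambda_r=F(x_r),\quad D_r=\tfrac12(\|\lambda_\infty\|^2-\|\lambda_r\|^2),\quad\gamma_r=\frac{D_r}r,\quad\delta_r=\langle\lambda_\infty-\lambda_r,\nu\rangle,$$
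where $\nu=\lambda_\infty/\|\lambda_\infty\|$.

**Lemma 2.1.** *Under* (A1) *and* (A3), *the path $x_r$ is continuous on $(0,\infty]$, $D_r$ is nonnegative and nonincreasing, $\delta_r\asymp D_r$, and*
$$\alpha\|x_r-x_{r'}\|^2\le\langle\lambda_r-\lambda_{r'},x_r-x_{r'}\rangle\le\gamma_r+\gamma_{r'}.\tag{2.1}$$

*Proof.* We have $\mathrm{Pr}_C(x_r)=x_r+\lambda_r/r$ and $\langle\lambda_r,x-\mathrm{Pr}_C(x_r)\rangle\ge0$ for $x\in C$, also when $r=\infty$. Adding two such inequalities gives
$$\begin{aligned}\langle\lambda_r-\lambda_{r'},x_r-x_{r'}\rangle&\le-\Big\langle\lambda_r-\lambda_{r'},\frac{\lambda_r}r-\frac{\lambda_{r'}}{r'}\Big\rangle\\&=\Big(\frac1r-\frac1{r'}\Big)(D_r-D_{r'})-\frac12\Big(\frac1r+\frac1{r'}\Big)\|\lambda_r-\lambda_{r'}\|^2.\end{aligned}$$
The left side is at least $\alpha\|x_r-x_{r'}\|^2$. Thus $D_r$ is nonincreasing, with $0\le D_r\le\frac12\|\lambda_\infty\|^2$. Continuity and (2.1) follow. The choice $r'=\infty$ gives $\|\lambda_r-\lambda_\infty\|^2\le2D_r$. Hence $\|\lambda_\infty\|\delta_r=D_r+\frac12\|\lambda_r-\lambda_\infty\|^2$ lies in $[D_r,2D_r]$. □

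With (A2) we obtain, for large $r$,
$$\|x_r-\bar x\|^2\lesssim\gamma_r,\qquad D_r\lesssim\|x_r-\bar x\|^\beta,\qquad\|x_r-\bar x\|\ge\|B(x_r)\|\gtrsim1/r.\tag{2.2}$$
The first two inequalities give the usual bound $O(r^{-1/(2-\beta)})$. The next lemma contains the information which that bound misses: at each scale, $\delta_r$ is almost a linear function of $x_r$.

**Lemma 2.2.** *Assume* (A1)–(A3). *There is $r_*$ such that for every small $\rho>0$ one can find $\ell\in\mathbb R^n$ with $\|\ell\|\le H\rho^{\beta-1}$ and*
$$|\delta_r-\langle\ell,x_r-\bar x\rangle|\le3H\rho^\beta+\gamma_r/\rho\quad\forall r\ge r_*.\tag{2.3}$$

*Proof.* Choose $r_*$ so that, for $r\ge r_*$, the point $x_r$ lies in the ball of (A2) with its radius halved. Let $\pi$ be a finitely supported probability on $[r_*,\infty]$, and denote the corresponding means by $x_\pi,\lambda_\pi,\delta_\pi,\gamma_\pi$. For every $z$, monotonicity and (2.1) give
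$$\langle\lambda_\pi-F(z),x_\pi-z\rangle=\int\langle\lambda_r-F(z),x_r-z\rangle\,d\pi-\frac12\iint\langle\lambda_r-\lambda_{r'},x_r-x_{r'}\rangle\,d\pi\,d\pi\ge-\gamma_\pi.$$
Taking $z=x_\pi\pm\rho\nu$ and using (A2), we get
$$|\delta_\pi-\langle\lambda_\infty-F(x_\pi),\nu\rangle|\le H\rho^\beta+\gamma_\pi/\rho.$$
Since $h^\beta\le\rho^\beta+\rho^{\beta-1}h$ for $h\ge0$, any two such probabilities satisfy
$$\min_{\|\ell\|\le H\rho^{\beta-1}}\Big(\delta_\pi-\delta_{\pi'}-\langle\ell,x_\pi-x_{\pi'}\rangle-\frac{\gamma_\pi+\gamma_{\pi'}}\rho\Big)\le3H\rho^\beta.$$
The expression in parentheses is affine in $\ell$ and in the pair $(\pi,\pi')$, and $\ell$ ranges over a compact convex set. By the minimax theorem, one $\ell$ works for all pairs. Take for $\pi,\pi'$ the Dirac masses at $r$ and $\infty$, in both orders. □

### 2.2. Passage to the logarithmic scale

We now suppose that the error stays large along a geometric sequence of parameters.

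**Lemma 2.3.** *Assume* (A1)–(A3). *Let $\theta>1$ and $\frac12<a<\frac{1+\beta}2$, and suppose that $\|x_{\theta^k}-\bar x\|\ge\theta^{-ak}$ for all large $k$. Then $d\ge1$, and there are functions $v(s)$, $p_1(s)\le\dots\le p_d(s)$ and $W(s,\kappa)$, defined for $s\ge0$ and $\kappa\in\mathbb R$, with the following properties.*

(P1) *The functions $v$, $p_i$, $W(\cdot,\kappa)$ are nondecreasing and $1$-Lipschitz. The function $W(s,\cdot)$ is nondecreasing, and $W(s,\kappa)\ge v(s)$.*

(P2) *$v(s)\ge\beta s/2$ and $s/2\le p_1(s)\le a(s-v(s))$. Moreover, $W(s,\kappa)=v(s)$ if $\kappa<p_1(s)-v(s)$.*

(P3) *$W((1+\beta)u,(1-\beta)u)\ge\beta u$ for all $u>0$.*

(P4) *$W(s,\cdot)$ is a step function with finitely many discontinuities. At each discontinuity $R$, the number $R+W(s,R-)$ is one of $p_1(s),\dots,p_d(s)$.*

*Proof.* We proceed in three steps.

*Step 1: reduction to $d$ coordinates.* If $F_i(\bar x)>0$, then $\bar x_i=l_i$. For large $r$ we also have $F_i(x_r)>0$, so (1.2) gives $(x_r)_i-\bar x_i=-F_i(x_r)/r$. The same equality holds if $F_i(\bar x)<0$. Let $y_r\in\mathbb R^d$ consist of the other components of $x_r-\bar x$. Then $\|y_{\theta^k}\|\gtrsim\theta^{-ak}$ for large $k$, and in particular $d\ge1$.

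By (2.2), $D_r\gtrsim r^{1-2a}\ge r^{-\beta}$ when $r=\theta^k$ is large. Since $D_r$ is monotone, $D_r\gtrsim r^{-\beta}$ for all $r\ge r_*$, after enlarging $r_*$. Considering the cases $\rho\ge1/r$ and $\rho<1/r$ separately, we find $\rho^{\beta-1}/r\lesssim\rho^\beta+\gamma_r/\rho$. Hence Lemma 2.2 provides, for each small $\rho$, a vector $\ell\in\mathbb R^d$ with
$$\|\ell\|\le H\rho^{\beta-1},\qquad|\delta_r-\langle\ell,y_r\rangle|\lesssim\rho^\beta+\gamma_r/\rho\quad\forall r\ge r_*.\tag{2.4}$$

*Step 2: a family of norms.* For $s\ge0$ define a norm on $\mathbb R\times\mathbb R^d$ by
$$N_s(c,\ell)=\max\Big\{e^{-s}\|(c,\ell)\|,\ \sup_{r_*\le r<\infty}\min\Big(1,\frac{e^{-s}}{\gamma_r}\Big)|c\delta_r-\langle\ell,y_r\rangle|\Big\}.$$
Put
$$\tilde v(s)=-\log N_s(1,0),\qquad\tilde W(s,\kappa)=-\log\min_{\|\ell\|\le He^\kappa}N_s(1,\ell),$$
$$\tilde p_i(s)=-\log\max_{\dim V=i}\ \min_{\ell\in V,\ \|\ell\|=1}N_s(0,\ell),$$
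where $V$ runs over subspaces of $\mathbb R^d$. Since $N_{s+h}\le N_s\le e^hN_{s+h}$ for $h\ge0$, these functions satisfy (P1). They lie between $-O(1)$ and $s$.

For large $s$, let $r(s)$ solve $\gamma_{r(s)}=e^{-s}$. In the supremum defining $N_s(1,0)$, the terms with $r\ge r(s)$ are $\lesssim D_r\le D_{r(s)}$. The other terms are $\lesssim e^{-s}r\le D_{r(s)}$. Thus $N_s(1,0)\asymp D_{r(s)}$, that is,
$$\log r(s)=s-\tilde v(s)+O(1).$$
From (2.2) we get $\tilde v(s)\ge\beta s/2-O(1)$ and $\tilde p_1(s)\ge s/2-O(1)$. Using the power $\theta^k\in[r(s),\theta r(s))$ in the supremum gives $\tilde p_1(s)\le a\log r(s)+O(1)$. We also have
$$|N_s(1,\ell)-N_s(1,0)|\le\|\ell\|e^{-\tilde p_1(s)}.$$
Finally, (2.4) with $\rho=e^{-u}$ gives $\tilde W((1+\beta)u,(1-\beta)u)\ge\beta u-O(1)$.

By the theorems of Arzelà–Ascoli and Helly, the functions $\tilde v(\Lambda s)/\Lambda$, $\tilde p_i(\Lambda s)/\Lambda$ and $\tilde W(\Lambda s,\Lambda\kappa)/\Lambda$ converge pointwise along some sequence $\Lambda\to\infty$. For $\tilde W$, one first treats rational $s$ and then uses the Lipschitz property. The limits $v,p_i,W$ satisfy (P1)–(P3).

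*Step 3: proof of* (P4). Fix $s$. By John's theorem [5], $N_{\Lambda s}^2$ is comparable to a positive definite quadratic form, with constants depending only on $d$. In suitable orthonormal coordinates of $\mathbb R^d$, depending on $\Lambda$, this form is
$$\sigma_0^2c^2+\sum_{i=1}^d\sigma_i^2(\ell_i-cb_i)^2,\qquad\sigma_1\ge\dots\ge\sigma_d.$$
The Courant–Fischer formula gives $-\log\sigma_i=\tilde p_i(\Lambda s)+O(1)$ for $i\ge1$. We also have $e^{-\Lambda s}\lesssim\sigma_0\lesssim1$ and $|b_i|\lesssim e^{\Lambda s}$. Along a further subsequence, therefore,
$$-\Lambda^{-1}\log\sigma_0\to p_0\in\mathbb R,\qquad\Lambda^{-1}\log|b_i|\to\omega_i\in[-\infty,s].$$
Suppose that $\kappa$ differs from all $\omega_i$. Under the constraint $\|\ell\|\le He^{\Lambda\kappa}$ we may take $\ell_i=b_i$ for all $i$ with $\omega_i<\kappa$, whereas necessarily $|\ell_i-b_i|\asymp|b_i|$ if $\omega_i>\kappa$. Therefore
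$$W(s,\kappa)=\min\big(\{p_0\}\cup\{p_i(s)-\omega_i;\ \omega_i>\kappa\}\big).$$
At a discontinuity $R$, the left limit is attained by an index with $\omega_i=R$. This proves (P4). □

**Lemma 2.4.** *If $\frac12<a<\frac{1+\beta}2$ and functions with the properties* (P1)–(P4) *exist, then* (1.3) *has a solution $\xi$.*

*Proof.* The idea is that each step of $W(s,\cdot)$ occupies one of the functions $p_i$ for a definite time, and only $d$ of these are available.

*Step 1: preliminary bounds.* By (P2), $v(s)\le(1-\frac1{2a})s$. Hence, for $s>0$,
$$v(s)<\frac{\beta s}{1+\beta},\qquad p_1(s)-v(s)\ge\mu v(s).\tag{2.5}$$
So $W(s,\kappa)=v(s)$ whenever $v(s)>\kappa/\mu$. Since $v$ is continuous and unbounded, and $W$ is nondecreasing in $s$, it follows that
$$W(s,\kappa)\le\max(v(s),\kappa/\mu)\quad\forall\kappa>0.\tag{2.6}$$
For $\kappa>0$, let $U(\kappa)$ be the largest $u$ with $W((1+\beta)u,\kappa)\ge\beta u$. By (P3), (2.5) and (2.6), it exists and
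$$\frac\kappa{1-\beta}\le U(\kappa)\le\frac\kappa{\mu\beta}.\tag{2.7}$$

Let $\mathcal K$ be the set of points at which some $W(s,\cdot)$ is discontinuous. The size of the jump at a fixed $\kappa$ is continuous in $s$, so it is enough to consider rational $s$. Thus $\mathcal K$ is countable.

*Step 2: a sequence of levels.* Fix $\eta>0$ and put $u_0=1$. For $j\ge1$ choose $\kappa_j\notin\mathcal K$ with
$$\frac{\mu\beta u_{j-1}}{1+\eta}<\kappa_j<\mu\beta u_{j-1},$$
and put $u_j=U(\kappa_j)$ and $\xi_j=\kappa_j/u_j$. By (2.7),
$$\mu\beta\le\xi_j\le1-\beta,\qquad1<\frac{u_{j-1}}{u_j}\le(1+\eta)\frac{\xi_j}{\mu\beta}.\tag{2.8}$$
Define
$$w_j(s)=W(s,\kappa_j),\qquad g_j(s)=s-w_j(s)-\kappa_j,\qquad G_j=\frac{\beta u_j+(1-a)\kappa_j}a,$$
$$I_j=\{s>(1+\beta)u_j;\ g_j(s)<G_j\}.$$
The definition of $U$ gives $w_j((1+\beta)u_j)=\beta u_j$ and
$$\beta u_j\le w_j(s)<\frac{\beta s}{1+\beta}\quad\text{for }s>(1+\beta)u_j.\tag{2.9}$$
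Thus $g_j$ is nondecreasing and Lipschitz, equals $u_j-\kappa_j>0$ at $(1+\beta)u_j$, and tends to infinity. Consequently
$$\int_{I_j}\frac{g_j'}{g_j}\,ds\ge\log\frac{G_j}{u_j-\kappa_j}=\log f(\xi_j).\tag{2.10}$$

*Step 3: each level occupies its own index.* Let $s\in I_j$; we omit the argument $s$. We claim that
$$\kappa_j\ge p_1-v.\tag{2.11}$$
Otherwise (P2) gives $w_j=v$ and $\kappa_j+v<a(s-v)$. Then $g_j>(v+\kappa_j)/a-\kappa_j\ge G_j$ by (2.9), a contradiction.

By (2.5), (2.6) and (2.11),
$$w_j\le\kappa_j/\mu<\beta u_{j-1}.$$
This has two consequences. First, $s=g_j+w_j+\kappa_j$ is bounded by a constant $c_1\ge1$ independent of $j$. Second, by (2.9), the numbers $w_j$ for which $s\in I_j$ are pairwise distinct.

Let $R_j=\sup\{\kappa;\ W(s,\kappa)=w_j\}$. Since $\kappa_j\notin\mathcal K$, we have $R_j>\kappa_j$. For $w_j/\beta<u\le s/(1+\beta)$, (P1) and (P3) give $W(s,(1-\beta)u)>w_j$. Such $u$ exist by (2.9), so $R_j\le(1-\beta)w_j/\beta$. Thus $R_j$ is a discontinuity with left limit $w_j$, and (P4) gives an index $i=i(j,s)$ with
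$$p_i=R_j+w_j.$$
By (2.11), $p_i>\kappa_j+v\ge p_1$, so $i\ge2$. A larger $w_j$ has a larger $R_j$, so distinct $j$ with $s\in I_j$ have distinct indices $i$. Finally,
$$\beta u_j<s-w_j/\beta\le s-p_i\le g_j.\tag{2.12}$$

*Step 4: summation.* The derivative of a Lipschitz function vanishes almost everywhere on the preimage of a countable set. Since $p_i-w_j=R_j\in\mathcal K$, for almost every $s\in I_j$ we have $1-p_i'=g_j'$ with $i=i(j,s)$.

Fix $m$ and consider the nondecreasing Lipschitz function
$$\Psi(s)=\sum_{i=2}^d\log\max(s-p_i(s),\beta u_m).$$
By Step 3 and (2.12), almost everywhere,
$$\Psi'(s)\ge\sum_{j\le m,\ s\in I_j}\frac{g_j'(s)}{g_j(s)}.$$
Integrating over $[0,c_1]$ and using (2.10) and (2.8), we obtain
$$\prod_{j=1}^mf(\xi_j)\le\Big(\frac{c_1}{\beta u_m}\Big)^{d-1}\le\Big(\frac{c_1}\beta\Big)^{d-1}\prod_{j=1}^m\Big((1+\eta)\frac{\xi_j}{\mu\beta}\Big)^{d-1}.$$
Take $m$-th roots, let $m\to\infty$, and then let $\eta\to0$. It follows that the minimum of $f(\xi)(\mu\beta/\xi)^{d-1}$ on $[\mu\beta,1-\beta]$ is at most $1$. □

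## 3. The algorithm and its order of convergence

### 3.1. Algorithm

Given $\theta>1$, the algorithm of [6] starts with $r_0=1$. It computes the solution $x^{k+1}$ of (1.2) for $r=r_k$ and sets $r_{k+1}=\theta r_k$. We disregard the stopping test, so that $x^{k+1}=x_{\theta^k}$ for all $k\ge0$.

### 3.2. Order of the algorithm

**Theorem 3.1.** *Assume* (A1)–(A3), *and let $d$ be the number of vanishing components of $F(\bar x)$. Then, for every $\theta>1$ and every $a<a_d(\beta)$,*
$$\liminf_{k\to\infty}\theta^{ak}\|x^{k+1}-\bar x\|=0.$$
*In particular, if the method has an order, this order belongs to $[a_d(\beta),1]$.*

*Proof.* If $d=0$, the first step of the proof of Lemma 2.3 shows that $\|x_r-\bar x\|=O(1/r)$.

Let $d\ge1$ and suppose that the lower limit is positive. After increasing $a$, we may assume that $\frac12<a<a_d$ and that $\|x_{\theta^k}-\bar x\|\ge\theta^{-ak}$ for large $k$. By (1.4) and Lemmas 2.3 and 2.4, (1.3) has a solution for this $a$. This contradicts the definition of $a_d$.

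The order cannot exceed $1$, by the last inequality in (2.2). □

**Remark 3.2.** The box was used only to know that $x_r-\bar x$ lies within $O(1/r)$ of a fixed $d$-dimensional subspace. For any closed convex set $C$,
$$0\le\langle\lambda_\infty,\mathrm{Pr}_C(x_r)-\bar x\rangle\le\langle\lambda_\infty-\lambda_r,\mathrm{Pr}_C(x_r)-\bar x\rangle\le\frac{\langle\lambda_\infty-\lambda_r,\lambda_r\rangle}r.$$
Hence $\langle\nu,x_r-\bar x\rangle=O(1/r)$, and Theorem 3.1 holds for every closed convex set with $d$ replaced by $n-1$.

### 3.3. Comments on the exponents

**Proposition 3.3.**

(i) *We have $a_{d+1}\le a_d$, and the inequality is strict if $a_d<(1+\beta)/2$.*

(ii) *We have $a_2<(1+\beta)/2$ if and only if $\beta>\sqrt5-2$. We have $a_3<(1+\beta)/2$ for every $\beta\in(0,1)$.*

(iii) *If $d\ge1+1/\beta$, then $a_d$ is the unique root in $(1/(2-\beta),1)$ of*
$$\Big(\frac{(1-\beta)(2a-1)}{\beta(1-a)}\Big)^{d-1}=1+\frac{1-a}{a\beta}.\tag{3.1}$$
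*Consequently, for fixed $\beta$,*
$$a_d=\frac1{2-\beta}+\frac{\beta(1-\beta)\log(1/\beta)}{(2-\beta)^2\,d}+O(d^{-2}).$$

*Proof.* (i) The right side of (1.3) is nondecreasing in $d$. If $a=a_d<(1+\beta)/2$, then $\xi>\mu\beta$. Replacing $d$ by $d+1$ makes the inequality strict, so $a$ can be decreased.

(ii) Both $f(\xi)$ and $\mu$ decrease strictly with $a$. Hence $a_d<(1+\beta)/2$ if and only if the last inequality of (1.3) is strict for $a=(1+\beta)/2$ and some $\xi=Q(1-\beta)/2$ with $1<Q\le2$. This means that
$$P_d(Q):=(1+\beta)(2-(1-\beta)Q)Q^{d-1}-4\beta-(1-\beta)^2Q>0.$$
Now $P_2(Q)=(Q-1)(4\beta-(1-\beta^2)Q)$, while $P_3(1)=0$ and $P_3'(1)=6\beta+2\beta^2>0$.

(iii) On $(0,1-\beta]$, the derivative of $(d-1)\log\xi-\log f(\xi)$ is at least $(d-2)/\xi-1/(1-\xi)\ge0$. So it suffices to test $\xi=1-\beta$ in (1.3), which leads to (3.1). The left side of (3.1) increases from $1$ to $\infty$, and the right side decreases from $1/\beta$. Taking logarithms and expanding at $a=1/(2-\beta)$ gives the last formula. □

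## 4. Examples

We now show that Theorem 3.1 is exact. Let $d\ge1$ and $n=d+1$. We write $x=(x_0,y)\in\mathbb R\times\mathbb R^d$, denote the standard basis of $\mathbb R^d$ by $e_1,\dots,e_d$, and take
$$C=[-1,0]\times[-1,1]^d.$$
For $0\le t'<t$ we write $\omega=1-t'/t$ and $\Delta\varphi=\varphi(t)-\varphi(t')$.

The following lemma turns a curve into a penalty path. Its proof adapts the classical use of maximal monotone extensions to extend Lipschitz maps (see [1]).

**Lemma 4.1.** *Let $x(t)=(T(t),y(t))$ and $\delta(t)$ be continuous on $[0,t_*]$ and vanish at $0$, with $T$ strictly increasing and $\delta$ nondecreasing. Let $S\colon\mathbb R^n\to\mathbb R^n$ be monotone and locally $\beta$-Hölder, with $S(0)=0$. Put*
$$z(t)=(\delta(t),0)-x(t)-S(x(t)).$$
*Suppose that, for some positive function $m$ and all $0\le t'<t\le t_*$,*
$$\|\Delta z\|\lesssim m(t)\,\omega,\qquad\langle\Delta z,\Delta x\rangle\gtrsim m(t)^{1+1/\beta}\omega^2.\tag{4.1}$$
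*Then there is an operator $F$ satisfying* (A1)–(A3), *with $\bar x=0$ and $F(\bar x)=(-1,0)$, such that $x_r=x(t)$ for $r=(1-\delta(t))/T(t)$ and all small $t>0$.*

*Proof.* Let $\Gamma(z)=\|z\|^{1/\beta-1}z$. By (4.1), both $\|z(t)\|$ and $\|z(t')\|$ are $\lesssim m(t)$. Hence
$$\langle\Delta\Gamma(z),\Delta z\rangle\lesssim m(t)^{1/\beta-1}\|\Delta z\|^2\lesssim\langle\Delta z,\Delta x\rangle.$$
So, for small $c>0$, the pairs $(z(t),\,x(t)-c\Gamma(z(t)))$ form a monotone set. Extend it to a maximal monotone operator $A$.

The operator $A+c\Gamma$ is maximal monotone and coercive, hence surjective [2, Chapter II]. Since $\langle\Gamma(z)-\Gamma(z'),z-z'\rangle\gtrsim\|z-z'\|^{1+1/\beta}$, its inverse $V$ is single-valued, monotone and $\beta$-Hölder on $\mathbb R^n$. Moreover, $V(x(t))=z(t)$.

Put $F(x)=(-1,0)+x+S(x)+V(x)$. Then (A1) holds with $\alpha=1$, $F$ is locally $\beta$-Hölder, and $F(x(t))=(\delta(t)-1,0)$. In particular, $\bar x=0$. For small $t>0$ we have $B(x(t))=(T(t),0)$, so $x(t)$ solves (1.2) for the stated $r$. □

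The parameter $r\asymp1/T(t)$ takes all sufficiently large values, so the lemma describes the whole tail of the path.

### 4.1. Orders that do not depend on the dimension

**Example 1.** Let $(1+\beta)/2\le a\le1$. For $0\le t\le1$ take
$$T=t,\qquad y=t^ae_1,\qquad\delta=\frac{3t^{2a-1}}{2a-1},\qquad S=0,\qquad m=t^{2a-1}.$$
For $0<b\le1$ we have $b\,t^b\omega\le\Delta(t^b)\le t^b\omega$. Hence $\|\Delta z\|\lesssim m\omega$, and
$$\langle\Delta z,\Delta x\rangle=\Delta\delta\,\Delta T-\|\Delta x\|^2\ge t^{2a}\omega^2\ge m^{1+1/\beta}\omega^2.$$
Lemma 4.1 gives a problem with $\|x_r-\bar x\|\asymp r^{-a}$.

### 4.2. Orders that depend on the dimension

**Example 2.** Suppose that $a:=a_d<(1+\beta)/2$. Let $\xi$ solve (1.3), and put $Q=\xi/(\mu\beta)>1$. We construct a curve whose $d$ tangential coordinates take turns in carrying the error. The operator $S$ will be a sum of truncated rotations.

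For a function $\varphi$ that is continuous on $[0,t]$ and locally Lipschitz on $(0,t]$, put
$$[\varphi]_t=\operatorname*{ess\,sup}_{0<\sigma\le t}\big(\|\varphi(\sigma)\|+\sigma\|\varphi'(\sigma)\|\big).$$
Then
$$\|\Delta\varphi\|\lesssim[\varphi]_t\,\omega.\tag{4.2}$$
Indeed, one integrates $\varphi'$ if $t'\ge t/2$ and uses $\omega\ge1/2$ otherwise. Inequalities involving derivatives are understood almost everywhere.

*Step 1: the scales.* Fix a small $\rho_0>0$. For $j\ge0$ put
$$\rho_j=\rho_0^{Q^j},\qquad h_j=\rho_j^\xi,\qquad\tau_j=(h_j\rho_j^\beta)^{1/a},\qquad t_j=(h_j\rho_{j+1}^\beta)^{1/a}.$$
Then $\tau_{j+1}<t_j<\tau_j$. The sequence $h_j/\tau_j=\rho_j^{-(\beta+(1-a)\xi)/a}$ increases at least geometrically. The definition of $Q$ and the last inequality of (1.3) give, respectively,
$$\rho_{j+1}^\beta=t_j^{2a-1},\qquad\frac{h_{j+1}}{\tau_{j+1}}\le\frac{h_{j+d}}{\rho_{j+d}}.\tag{4.3}$$
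Define
$$\zeta_j(t)=\min\Big\{h_j,\ \frac{t^a}{\rho_{j+1}^\beta},\ \frac{h_{j+1}}{\tau_{j+1}}\,t\Big\}.$$
The minimum is the first entry for $t\ge t_j$, the second on $[\tau_{j+1},t_j]$, and the third for $t\le\tau_{j+1}$. Note that $0\le t\zeta_j'\le\zeta_j$.

On $[\tau_{j+1},\tau_j]$ put $\delta_0(t)=t^a/\zeta_j(t)$. Thus $\delta_0=\rho_{j+1}^\beta$ on $[\tau_{j+1},t_j]$ and $\delta_0=t^a/h_j$ on $[t_j,\tau_j]$. This function is continuous and tends to $0$ with $t$. We have
$$0\le t\delta_0'\le\delta_0,\qquad t^{2a-1}\le\delta_0\le1,\qquad\sum_{i\ge0}\zeta_i(t)\asymp\frac{t^a}{\delta_0(t)}.\tag{4.4}$$
For the lower bound on $\delta_0$, note that $\delta_0/t^{2a-1}$ is smallest on $[\tau_{j+1},\tau_j]$ at $t_j$, and use (4.3). For the sum, the terms with $i>j$ contribute $\lesssim h_{j+1}\le\zeta_j(t)$. Those with $i<j$ contribute $\lesssim th_j/\tau_j\le\zeta_j(t)$.

*Step 2: the curve.* Let $L=\log(1/t)$, and let $[j]\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$. For small $t$ put
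$$\delta=\Big(1+\frac1L\Big)\delta_0,\qquad y=\delta\sum_{j\ge0}\zeta_je_{[j]},\qquad\rho=\rho(t)=(t\delta_0)^{1/(1+\beta)}.$$
We make one of the two choices
$$T(t)=tL^3\qquad\text{or}\qquad T(t)=t^{a/a'},\quad\text{where }a<a'<\frac{1+\beta}2.$$
In both cases, for small $t$,
$$tL^3\le T\le t^{2a/(1+\beta)}\le\rho\le t^{1/(1+\beta)},\qquad T/2\le tT'\le T.$$
By (4.4), the curve $x=(T,y)$ satisfies
$$\|x(t)\|\asymp t^a,\qquad[x]_t\lesssim t^a\le\rho^{(1+\beta)/2}.\tag{4.5}$$
Since $\delta_0$ is nondecreasing and $\log(t/t')\ge\omega$, we have $\Delta\delta\ge\delta_0(t)\,\omega/(L(L+1))$. Also $\Delta T\ge T\omega/2$. Hence
$$\Delta\delta\,\Delta T\gtrsim L\,\rho^{1+\beta}\omega^2.\tag{4.6}$$

*Step 3: linear approximations of $\delta$.* Below, $i\equiv j$ means congruence modulo $d$. Put
$$K_j=\Big(\sum_{i\ge j,\ i\equiv j}h_i\Big)^{-1},\qquad\ell_j=K_je_{[j]}.$$
For small $\rho_0$ we have $1/(2h_j)\le K_j\le1/h_j\le\rho_j^{\beta-1}$. Moreover,
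$$\langle\ell_j,y\rangle-\delta=\delta E_j-\delta\Theta_j,\tag{4.7}$$
where
$$E_j=K_j\sum_{i<j,\ i\equiv j}\zeta_i,\qquad\Theta_j=K_j\sum_{i\ge j,\ i\equiv j}(h_i-\zeta_i).$$
We have $0\le\Theta_j\le1$ and $t|\Theta_j'|\le1$. The function $\Theta_j$ vanishes for $t\ge t_j$, and $\delta\le2\rho_{j+1}^\beta$ for $t\le t_j$. Therefore
$$[\delta\Theta_j]_t\lesssim\rho_{j+1}^\beta.\tag{4.8}$$
For $E_j$ we claim that
$$0\le tE_j'\le E_j,\qquad E_j\lesssim\min(t/\rho_j,\ \rho_j^{\beta-1}),\qquad E_{j-1}\le E_j/2.\tag{4.9}$$
The first assertion and the bound $E_j\lesssim K_j$ are immediate. By (4.3), $\zeta_i\le th_{i+d}/\rho_{i+d}$. Summing over $i\le j-d$ gives $E_j\lesssim K_j\,th_j/\rho_j\le t/\rho_j$.

For the last assertion, $E_{j-1}=0$ if $j\le d$. Let $j>d$. The second and third entries in the definition of $\zeta_i$ increase with $i$, so $\zeta_{i-1}\le(h_{i-1}/h_i)\zeta_i$. The ratios $h_{i-1}/h_i$ also increase. Hence
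$$E_{j-1}\le\frac{K_{j-1}}{K_j}\,\frac{h_{j-d-1}}{h_{j-d}}\,E_j\le2\Big(\frac{h_{j-d}}{h_{j-d-1}}\Big)^{Q^d-1}E_j\le\frac{E_j}2,$$
provided $\rho_0$ is small enough.

For $j\ge1$ define the linear maps $A_j\colon\mathbb R^n\to\mathbb R^2$ and the curves $X_j$ by
$$A_j(x_0,y)=\big(x_0,\ \rho_j^{1-\beta}\langle\ell_j-\ell_{j-1},y\rangle\big),\qquad X_j(t)=A_jx(t)/\rho_j.$$
The maps $A_j$ are uniformly bounded. By (4.7), the second component of $X_j$ is
$$\rho_j^{-\beta}\delta(E_j-E_{j-1})-\rho_j^{-\beta}\delta(\Theta_j-\Theta_{j-1}).$$
By (4.9), the first term is comparable to $\rho_j^{-\beta}\delta E_j$, and $t$ times its derivative is $O(\rho_j^{-\beta}\delta E_j)$. By (4.8), the second term and $t$ times its derivative are uniformly bounded. It follows that
$$t\|X_j'\|\lesssim1+\|X_j\|,\qquad[X_j]_t\lesssim1+\frac{T}{\rho_j}+\frac{\delta E_j}{\rho_j^\beta}.\tag{4.10}$$
If $\rho_j\ge\rho(t)$, the last expression is bounded, because $T\le\rho$ and $\delta E_j\lesssim\rho^{1+\beta}/\rho_j$. So there is a constant $R_0$ such that
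$$\|X_j(\sigma)\|\le R_0\quad\text{whenever }\sigma\le t\text{ and }\rho_j\ge\rho(t).\tag{4.11}$$

*Step 4: the operator $S$.* Let $\chi$ be smooth, equal to $1$ on $[0,2R_0]$ and to $0$ on $[3R_0,\infty)$. Let $\psi$ be smooth, zero on $[0,R_0]$ and constant on $[4R_0,\infty)$, with $\psi'>0$ in between. For $X=(X^1,X^2)\in\mathbb R^2$ put
$$\Phi(X)=\chi(\|X\|)\,(X^2,-X^1)+M\psi(\|X\|)\frac X{\|X\|}.$$
The Jacobian of the first term is skew-symmetric outside the annulus $2R_0\le\|X\|\le3R_0$. The Jacobian of the second term is positive semidefinite everywhere and positive definite on this annulus. Hence $\Phi$ is monotone for large $M$. It is bounded, it equals $(X^2,-X^1)$ for $\|X\|\le R_0$, and $\|D\Phi(X)\|\lesssim1/(1+\|X\|)$. By (4.10),
$$[\Phi(X_j)]_t\lesssim1.\tag{4.12}$$

Define
$$S(x)=(\langle\ell_0,y\rangle,-x_0\ell_0)+\sum_{j\ge1}S_j(x),\qquad S_j(x)=\rho_j^\beta A_j^{\mathrm T}\Phi(A_jx/\rho_j).$$
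Each $S_j$ is monotone and vanishes at $0$. It is bounded by $O(\rho_j^\beta)$ and has Lipschitz constant $O(\rho_j^{\beta-1})$. Since $\sum_j\min(\rho_j^\beta,\rho_j^{\beta-1}h)\lesssim h^\beta$, the operator $S$ is monotone and locally $\beta$-Hölder.

*Step 5: verification of* (4.1). Fix a small $t$, and define $J$ by $\rho_{J+1}<\rho(t)\le\rho_J$. By (4.11), on the arc $x([0,t])$ we have
$$S_j(x)=\big(\langle\ell_j-\ell_{j-1},y\rangle,\ -x_0(\ell_j-\ell_{j-1})\big)\quad\text{for }1\le j\le J.$$
These terms telescope, so on $[0,t]$,
$$z=\big(\delta-\langle\ell_J,y\rangle,\ T\ell_J\big)-x-\sum_{j>J}\rho_j^\beta A_j^{\mathrm T}\Phi(X_j).$$
By (4.5), (4.7)–(4.9) and (4.12),
$$[z]_t\lesssim\rho_{J+1}^\beta+\frac{t\delta}{\rho_J}+T\rho_J^{\beta-1}+t^a+\sum_{j>J}\rho_j^\beta\lesssim\rho^\beta.$$
With (4.2), this is the first inequality of (4.1) for $m=\rho^\beta$.

The telescoped part of $S$ is linear and skew-symmetric, so it does not contribute to $\langle\Delta S(x),\Delta x\rangle$. By (4.2), (4.9), (4.10) and (4.12),
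$$\langle\Delta S(x),\Delta x\rangle=\sum_{j>J}\rho_j^{1+\beta}\langle\Delta\Phi(X_j),\Delta X_j\rangle\lesssim\omega^2\sum_{j>J}\big(\rho_j^{1+\beta}+T\rho_j^\beta+\delta\min(t,\rho_j^\beta)\big).$$
The first two terms sum to $O(\rho^{1+\beta})$. For the third, the number of $j$ with $t^{1/\beta}<\rho_j<t^{1/(1+\beta)}$ is bounded independently of $t$, because $\rho_j=\rho_0^{Q^j}$. The remaining $j>J$ satisfy $\rho_j^\beta\le t$, and these powers decrease at least geometrically. So the third term sums to $O(t\delta)=O(\rho^{1+\beta})$.

Together with (4.5) and (4.6), this gives constants $c_2,c_3>0$ such that
$$\langle\Delta z,\Delta x\rangle=\Delta\delta\,\Delta T-\|\Delta x\|^2-\langle\Delta S(x),\Delta x\rangle\ge(c_2L-c_3)\rho^{1+\beta}\omega^2.$$
For small $t_*$, this is the second inequality of (4.1).

Lemma 4.1 now applies, with $\|x_r-\bar x\|\asymp t^a$ and $r\asymp1/T(t)$. The two choices of $T$ give, respectively,
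$$\|x_r-\bar x\|\asymp(r\log^3r)^{-a_d}\qquad\text{and}\qquad\|x_r-\bar x\|\asymp r^{-a'}.$$

We can now state the complete result.

**Theorem 4.2.** *Let $n\ge2$ and $0<\beta<1$. The orders of the penalty method on problems* BVIP *in $\mathbb R^n$ satisfying* (A1)–(A3) *form exactly the interval*
$$[a_{n-1}(\beta),\,1].$$
*All of them occur on the box $[-1,0]\times[-1,1]^{n-1}$. For each $a\in(a_{n-1}(\beta),1]$ there is such a problem with $\|x_r-\bar x\|\asymp r^{-a}$ for all large $r$.*

*Proof.* Since $d\le n-1$, Theorem 3.1 and Proposition 3.3(i) show that no other order occurs. With $d=n-1$, Example 1 realizes the orders in $[(1+\beta)/2,1]$, and Example 2 realizes those in $[a_{n-1},(1+\beta)/2)$. □

### 4.3. Comments

Table 1 lists the least order for $\beta=1/2$, rounded to four decimals. The entry for $n=3$ comes from (1.3), which is then quadratic in $\xi$. The entries for $n\ge4$ come from (3.1). For instance, $a_3(1/2)$ is the real root of $5a^3-8a^2+6a-2$.

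| $n$ | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $a_{n-1}(1/2)$ | 0.7500 | 0.7309 | 0.7023 | 0.6911 | 0.6761 | 0.6667 |

Table 1.

By Proposition 3.3(ii), dimension three allows a smaller order than dimension two exactly when $\beta>\sqrt5-2$. Dimension four always does.

Theorem 3.1 does not improve the estimate $O(r^{-1/(2-\beta)})$ for every individual $r$. It gives faster decay along infinitely many iterates, and along the whole path whenever an order exists. When $a_{n-1}<(1+\beta)/2$, our example at the endpoint contains a logarithmic factor, and we do not know whether it can be removed.

## 5. Conclusion

We have determined all orders of convergence of the projection penalty method for box constrained variational inequalities in $\mathbb R^n$, $n\ge2$, when the operator is continuous, strongly monotone, $\beta$-Hölder near the solution with $0<\beta<1$, and nonzero at the solution. They form the interval $[a_{n-1}(\beta),1]$.

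The exponent $1/(2-\beta)$ of the usual estimate is only the limit of the least order as the dimension grows. To sustain an order below $(1+\beta)/2$, the path must keep bringing new tangential directions into use, and a finite supply of directions limits how slow the convergence can be. By Remark 3.2, no other closed convex set in $\mathbb R^n$ allows a smaller order than a box.
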